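\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bu}{\mathbf u}\newcommand{\bd}{\mathbf d}\newcommand{\bz}{\mathbf z}
\newcommand{\bv}{\mathbf v}\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}
\newcommand{\bh}{\mathbf h}\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
\newcommand{\be}{\mathbf e}\newcommand{\br}{\mathbf r}
\newcommand{\bF}{\mathbf F}\newcommand{\bS}{\mathbf S}\newcommand{\bH}{\mathbf H}
\newcommand{\bD}{\mathbf D}\newcommand{\bG}{\mathbf G}\newcommand{\bI}{\mathbf I}
\newcommand{\bB}{\mathbf B}\newcommand{\bN}{\mathbf N}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{The dimension-free damping threshold of the semismooth Newton method for $\ell_1$-penalized minimization}
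\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much damping the semismooth Newton method for $\ell_1$-penalized minimization requires. Suppose that the scaled Hessian of the smooth term has its spectrum in $[1/\Lambda,\Lambda]$. For quadratic problems, every constant stepsize below $\Lambda^{-C\Lambda}$, with an absolute constant $C$, gives linear convergence from every starting vector. The rate does not depend on the dimension, the weights or the data. The result holds in $\ell_2$ and extends to nonlinear and to nonsymmetric strongly monotone problems. The threshold is sharp up to the value of $C$: for large $\Lambda$, every stepsize between $\Lambda^{-\Lambda/8}$ and $1/2$ produces an attracting cycle on some strictly convex quadratic problem. In contrast, the modified method of Hans and Raasch is shown to converge at a rate polynomial in $\Lambda$. We also obtain global convergence for compact injective operators, a globally and locally quadratically convergent stepsize rule for the unmodified directions, and an example in which the Armijo rule fails.
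\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{eq:min}
\min_{\bu\in\ell_2}\ g(\bu)+\sum_k w_k|u_k|,
\end{equation}
with a smooth convex functional $g$ and weights $w_k\ge w_0>0$. The model case $g(\bu)=\frac12\|K\bu-\mathbf f\|^2$ is sparse Tikhonov regularization. Throughout, $\|\cdot\|$ is the $\ell_2$-norm, and $\ell_2$ may be replaced by $\mathbb R^n$. Fix $\gamma>0$, put $\Phi:=\gamma\nabla g$, and let $\bS$ be soft thresholding at the levels $\gamma w_k$. The minimizers of \eqref{eq:min} are the zeros of
\begin{equation}\label{eq:F}
\bF(\bu):=\bu-\bS(\bz(\bu)),\qquad \bz(\bu):=\bu-\Phi(\bu).
\end{equation}
The semismooth Newton method for \eqref{eq:F} solves one linear system on the active set per step \cite{GrLo08}. It is the analogue of the primal-dual active set strategy \cite{HiItKu02} and of the Newton-min algorithm for complementarity problems. These methods are fast near the solution, but with full steps they can cycle \cite{BeGi12}.

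For smooth equations, the classical remedy is damping: short steps follow the Newton path $\bF(\bu(\tau))=e^{-\tau}\bF(\bu^{(0)})$, see \cite{De04}. For \eqref{eq:F} the usual argument breaks down, because a step of length $t$ across a kink has a linearization error of order $t$ instead of $t^2$. Building on Pang \cite{Pa90}, Hans and Raasch \cite{HaRa15} combined Bouligand-Newton directions with an Armijo rule for $\Theta:=\|\bF\|^2$. They proved convergence of this method, \texttt{BSSN}, in $\mathbb R^n$ under a condition on the unknown accumulation point. In \cite{HaRa15b}, the starting point of the present work, they avoided that condition by changing the directions in the manner of \cite{Pa91}. The resulting method \texttt{modBSSN} solves a linear complementarity problem in each step. It is analyzed in $\mathbb R^n$, and no global rate is given. This leaves open whether damping alone suffices in $\ell_2$, how much of it is needed, and what the modification gains.

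Other globalizations change the direction \cite{DuFrGi23}, search along a piecewise linear path \cite{Ra94}, or insert first-order steps \cite{MiUl14,GfOuVa21}. A damped variant without such steps appears in \cite{GfOuVa21} as a heuristic. A lower bound of $n$ iterations for the Harker--Pang stepsize rule is proven in \cite{DuFrGi19}. The unmodified directions are well understood when they descend a smooth potential. If $\gamma\nabla^2g<\bI$, one can use the forward-backward envelope \cite{StThPa17}. For a class of quadratic problems with $\gamma\nabla^2g\ge\bI$, Wachsmuth \cite{Wa25} uses the dual functional to prove convergence in Hilbert space. For Newton's method applied to a strongly convex functional with Lipschitz gradient, a constant stepsize of the order of the inverse condition number is enough, see e.g.\ \cite{DvGeHiSa26}. These arguments need symmetry, and they do not apply when the spectrum of $\gamma\nabla^2g$ lies on both sides of $1$.

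In this work, we treat the general case and find a very different answer. Consider all quadratic problems \eqref{eq:min}, in any dimension, for which the spectrum of $\gamma\nabla^2g$ lies in $[1/\Lambda,\Lambda]$. Let $t^*(\Lambda)$ be the supremum of all $t\le1$ such that every constant stepsize in $(0,t]$ gives convergence on all these problems from all starting vectors. Theorems \ref{th:main} and \ref{th:cycle} show that, for large $\Lambda$,
\begin{equation}\label{eq:threshold}
\Lambda^{-C\Lambda}\ \le\ t^*(\Lambda)\ \le\ \Lambda^{-\Lambda/8}.
\end{equation}
Thus a dimension-free damping parameter exists. In terms of the bound $\kappa=\Lambda^2$ on the condition number, $\log(1/t^*)$ has the exact order $\sqrt\kappa\log\kappa$. On the other hand, the Armijo stepsizes of \texttt{modBSSN} are bounded below by a multiple of $\Lambda^{-2}$ (Theorem \ref{th:mod}). So the modification is not needed for convergence, but in the worst case it is exponentially better than constant damping.

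The convergence proof does not use that $\Phi$ is a gradient. Except in Section \ref{sec:compact}, we consider \eqref{eq:F} under the following hypotheses.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(A1)] $\Phi\colon\ell_2\to\ell_2$ is Fr\'echet differentiable, and $\bH(\bu):=\Phi'(\bu)$ is Lipschitz continuous with constant $L\ge0$. For some $\Lambda\ge2$, every $\bH=\bH(\bu)$ satisfies
\begin{equation}\label{eq:sector}
\|\bh\|^2+\|\bH\bh\|^2\le2\Lambda\langle\bH\bh,\bh\rangle\qquad\text{for all }\bh\in\ell_2.
\end{equation}
\item[(A2)] $\bS\colon\ell_2\to\ell_2$ has the form $\bS(\bz)=(S_k(z_k))_k$. Each $S_k$ is continuous and piecewise affine, with slopes in $[0,1]$ and at most two breakpoints.
\end{enumerate}
\end{assumption}

A symmetric $\bH$ with spectrum in $[1/\Lambda,\Lambda]$ satisfies \eqref{eq:sector}, and every bounded strongly monotone $\bH$ does so for some $\Lambda$. Condition (A2) covers soft thresholding and the projections onto orthants and boxes.

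Section \ref{sec:method} defines the damped method. Section \ref{sec:conv} proves the convergence results, including the first inequality in \eqref{eq:threshold}. Section \ref{sec:ex} constructs the examples, including those which give the second.

\section{The damped semismooth Newton method and its feasibility}\label{sec:method}

A diagonal operator $\bD$ with entries $D_k\in[0,1]$ is called \emph{admissible at} $\bz$ if $D_k=S_k'(z_k)$ whenever $z_k$ is not a breakpoint of $S_k$. The damped method is
\begin{align}
\big(\bI-\bD^{(j)}+\bD^{(j)}\bH(\bu^{(j)})\big)\bd^{(j)}&=-\bF(\bu^{(j)}),\label{eq:dir}\\
\bu^{(j+1)}&=\bu^{(j)}+t_j\bd^{(j)},\qquad j=0,1,\dots,\label{eq:step}
\end{align}
where $t_j\in(0,1]$ and $\bD^{(j)}$ is admissible at $\bz(\bu^{(j)})$. The entries at breakpoints are arbitrary. Hence the directions of \cite{GrLo08} and those of \texttt{BSSN} are both included. We write
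\[
\bF^{(j)}:=\bF(\bu^{(j)}),\qquad R_0:=\|\bF^{(0)}\|,\qquad \tau_j:=t_0+\dots+t_{j-1}.
\]

\begin{lemma}\label{lem:feas}
Let $\bH$ satisfy \eqref{eq:sector}, and let $\bD$ be diagonal with entries in $[0,1]$. Then $\|\bH\|\le2\Lambda$, the operator $\bG:=\bI-\bD+\bD\bH$ is invertible, and
\begin{equation}\label{eq:dbound}
\|\bd-\bH\bd\|\le\big(\|\bd\|^2+\|\bH\bd\|^2\big)^{1/2}\le3\Lambda\|\bG\bd\|\qquad\text{for all }\bd.
\end{equation}
Moreover,
\begin{equation}\label{eq:bilip}
(3\Lambda)^{-1}\|\bu-\bu'\|\le\|\bF(\bu)-\bF(\bu')\|\le3\Lambda\|\bu-\bu'\|\qquad\text{for all }\bu,\bu'.
\end{equation}
\end{lemma}

\begin{proof}
The bound on $\|\bH\|$ and the first inequality in \eqref{eq:dbound} are immediate from \eqref{eq:sector}. Put $N^2:=\|\bd\|^2+\|\bH\bd\|^2$. Then $\|\bd+\bH\bd\|\le\sqrt2N$ and
\[
\langle\bG\bd,\bd+\bH\bd\rangle=\sum_k\big((1-D_k)d_k^2+D_k(\bH\bd)_k^2\big)+\langle\bH\bd,\bd\rangle\ge\frac{N^2}{2\Lambda}.
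\]
This gives \eqref{eq:dbound}. It also shows that $\bG(\bI+\bH)^{-1}$ is coercive, so $\bG$ is invertible by the Lax--Milgram lemma.

Finally, $\bF(\bu)-\bF(\bu')=(\bI-\bar\bD+\bar\bD\bar\bH)(\bu-\bu')$, where $\bar\bD$ consists of difference quotients of the $S_k$ and $\bar\bH$ is the mean of $\bH(\cdot)$ over the segment. By convexity, $\bar\bH$ satisfies \eqref{eq:sector}, and \eqref{eq:bilip} follows.
\end{proof}

\section{Global convergence and local convergence speed}\label{sec:conv}

\subsection{Convergence of the damped method}

In this subsection, all constants implied by $O(\cdot)$ are absolute. The main work is to bound the total linearization error of $\bS$ over many short steps.

\begin{lemma}\label{lem:key}
There is an absolute constant $c>0$ with the following property. Let $0=\tau_0<\dots<\tau_N=T$ be a grid with spacings at most $t$. Let $\bz\colon[0,T]\to\ell_2$ be continuous and affine between grid points, and put $\bv:=\bz'$. On $(\tau_j,\tau_{j+1})$ let $\ba:=\bD^{(j)}\bv$, where $\bD^{(j)}$ is admissible at $\bz(\tau_j)$. Suppose that
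\[
\|\bv\|\le M,\qquad\|\bv-\ba+\bH\ba-\by\|\le\varepsilon M\qquad\text{a.e.\ on }[0,T]
\]
for a fixed vector $\by$ and a fixed operator $\bH$ satisfying \eqref{eq:sector}. Then
\[
\Big\|\bS(\bz(T))-\bS(\bz(0))-\int_0^T\ba\,d\tau\Big\|=O\Big(TM\big((t/T)^{c/\Lambda}+\Lambda\varepsilon\big)\Big).
\]
\end{lemma}

The proof is a hole-filling argument in the sense of Widman \cite{Wi71}, carried out in the time variable. Its scalar part is related to the boundedness of $f\mapsto|f|$ in spaces of smoothness above one \cite{BoMe91,Os92}.

\begin{proof}
Rescaling time and $\ell_2$ preserves (A2), so let $T=M=1$. The vector to be estimated is $\int_0^1\br$, where $r_k:=(S_k\circ z_k)'-a_k$ satisfies $|r_k|\le|v_k|$. Hence we may assume $t\le1/400$.

Let $l_*$ be the largest integer with $4^{-l_*}\ge100t$. For $0\le l\le l_*$, round the points $i4^{-l}$, $0\le i\le4^l$, down to the grid. They divide $[0,1]$ into closed \emph{intervals of level $l$}, whose lengths are within one percent of $4^{-l}$. Each interval $P$ of level $l<l_*$ is the union of four \emph{children} $I$ of level $l+1$, with
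\[
0.24\,|P|\le|I|\le0.26\,|P|.
\]
Fix a component $k$ and suppress it in the notation. For an interval $I$, let $m_I$ be the mean of $v$ over $I$. Let $\eta_I$ be the largest distance on $I$ between $z$ and its affine interpolant at the endpoints of $I$. Let $\nu_I\le2$ be the number of breakpoints of $S_k$ in $z(I)$. Define
\[
V(I):=\int_I(v-m_I)^2,\qquad B(I):=\frac{\eta_I^2}{|I|},\qquad Y(I):=\nu_I|I|m_I^2.
\]
Let $V_l$, $B_l$, $Y_l$ be the sums of these numbers over all intervals of level $l$ and all components. Then $Y_l\le2$, and the Cauchy--Schwarz inequality gives $B_l\le V_l\le1$. We prove three inequalities between these sums.

First, we claim that
\begin{equation}\label{eq:B}
B_l\le2(V_l-V_{l+1})+\tfrac23B_{l+1}.
\end{equation}
With $I$ running through the children of $P$, we have $V(P)-\sum V(I)=\sum|I|(m_I-m_P)^2$ and
\[
\eta_P\le\sum|I|\,|m_I-m_P|+\max\eta_I\le|P|^{1/2}\Big(V(P)-\sum V(I)\Big)^{1/2}+\max\eta_I.
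\]
Squaring, dividing by $|P|$ and summing gives \eqref{eq:B}.

Second, we claim that
\begin{equation}\label{eq:Y}
Y_{l+1}\le\tfrac34Y_l+7000B_l.
\end{equation}
Fix a breakpoint $\vartheta\in z(P)$, and let $\Sigma$ be the sum of $|I|m_I^2$ over the children with $\vartheta\in z(I)$. Every child satisfies $|m_I-m_P|\le2\eta_P/|I|\le9\eta_P/|P|$. Suppose that $50\eta_P<|P||m_P|$. Any two times in $P$ at which $z=\vartheta$ then differ by at most $2\eta_P/|m_P|<|P|/25$. So at most two children contribute, and
\[
\Sigma\le2\cdot0.26\cdot1.18^2\,|P|m_P^2\le\tfrac34|P|m_P^2.
\]
In the opposite case $|m_I|\le59\eta_P/|P|$, so $\Sigma\le3500B(P)$. Summation over the breakpoints, intervals and components gives \eqref{eq:Y}.

Third, we claim that
\begin{equation}\label{eq:V}
V_l\le2\Lambda Y_l+10\Lambda^2\varepsilon^2.
\end{equation}
Put $\bb:=\bv-\ba$ and $\be:=\bb+\bH\ba-\by$. A tilde denotes subtraction of the mean on each interval of level $l$. Consider again one component and one interval $I$. If $\nu_I=0$, the diagonal entry $D$ is constant on $I$, and $\int_I\tilde a\tilde b=D(1-D)V(I)\ge0$. If $\nu_I\ge1$, we use that $ab\ge0$ and that the means of $a$ and $b$ add up to $m_I$. This gives $\int_I\tilde a\tilde b\ge-|I|m_I^2/4$. Hence, with norms and scalar products taken in $L^2(0,1;\ell_2)$,
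\[
-\langle\tilde\ba,\tilde\bb\rangle\le Y_l/4,\qquad\bH\tilde\ba=\tilde\be-\tilde\bb,\qquad\|\tilde\be\|\le\varepsilon.
\]
For $E^2:=\|\tilde\ba\|^2+\|\bH\tilde\ba\|^2$, inequality \eqref{eq:sector} now yields $E^2\le\Lambda Y_l/2+2\Lambda\varepsilon E$, and so $E^2\le\Lambda Y_l+4\Lambda^2\varepsilon^2$. Since $V_l=\|\tilde\ba-\bH\tilde\ba+\tilde\be\|^2\le2E^2+2\varepsilon^2$, we obtain \eqref{eq:V}.

To combine the three estimates, let $\alpha:=1/42000$ and $W_l:=V_l-\frac13B_l+\alpha Y_l$. Inequality \eqref{eq:B} says that $V_{l+1}-\frac13B_{l+1}\le V_l-\frac12B_l$. Adding $\alpha$ times \eqref{eq:Y} gives
\[
W_{l+1}\le W_l-\tfrac\alpha4Y_l.
\]
By \eqref{eq:V}, we have $W_l\le3\Lambda Y_l+10\Lambda^2\varepsilon^2$. Therefore
\[
W_{l+1}-10\Lambda^2\varepsilon^2\le\Big(1-\frac{\alpha}{12\Lambda}\Big)\big(W_l-10\Lambda^2\varepsilon^2\big).
\]
Because $W_0\le\int_0^1\|\bv\|^2\le1$ and $4^{-l_*}<400t$, it follows that
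\[
W_{l_*}\le(400t)^{\alpha/(17\Lambda)}+10\Lambda^2\varepsilon^2.
\]
Finally, $r_k$ vanishes on every interval with $\nu_I=0$. On the others, $\int_Ir_k^2\le\int_Iv_k^2\le V(I)+Y(I)$. Thus $\int_0^1\|\br\|^2\le V_{l_*}+Y_{l_*}\le W_{l_*}/\alpha$, and the lemma holds with $c=\alpha/34$.
\end{proof}

We can now show that the iterates follow the Newton path, uniformly in the dimension.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that the following holds under Assumption \ref{ass}. Let $\bu^{(0)}\in\ell_2$ and $0<\delta\le\frac12$, and let all stepsizes in \eqref{eq:dir}--\eqref{eq:step} satisfy
\begin{equation}\label{eq:tstar}
t_j\le\bar t:=\frac{(\delta/\Lambda)^{C\Lambda}}{1+LR_0}.
\end{equation}
Then, for all $j$,
\begin{equation}\label{eq:track}
\big\|\bF^{(j)}-e^{-\tau_j}\bF^{(0)}\big\|\le\delta e^{-\tau_j/2}R_0.
\end{equation}
The map $\bF$ has a unique zero $\bu^*$, and $\|\bu^{(j)}-\bu^*\|\le5\Lambda e^{-\tau_j/2}R_0$.
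\end{theorem}

For affine $\Phi$ we have $L=0$, so $\bar t$ does not depend on the starting vector. Taking $\delta=\frac12$ and doubling $C$ gives the first inequality in \eqref{eq:threshold}.

\begin{proof}
Let $\omega:=c_1\delta\Lambda^{-4}$ and $T_0:=\omega/(1+LR_0)$. We first choose the absolute constant $c_1$ small and then $C$ large, so that in particular $\bar t\le T_0$. Consider an index $i$ with $R:=\|\bF^{(i)}\|\le2R_0$, and the indices $j\ge i$ with $\tau_j-\tau_i\le2T_0$. Lemma \ref{lem:feas} gives $\|\bF^{(j+1)}-\bF^{(j)}\|\le9\Lambda^2t_j\|\bF^{(j)}\|$. For these indices we therefore have
\begin{equation}\label{eq:crude}
\|\bF^{(j)}\|\le2R,\qquad\|\bd^{(j)}\|\le6\Lambda R,\qquad\|\bF^{(j)}-\bF^{(i)}\|\le36\Lambda^2\omega R.
\end{equation}
On the polygon through these iterates, $\bH(\cdot)$ differs from $\bH:=\bH(\bu^{(i)})$ by at most $12\Lambda LRT_0\le24\Lambda\omega$.

Let $i'$ be the first index with $T:=\tau_{i'}-\tau_i\ge T_0$, if there is one. Then $T\le2T_0$. For $i\le j<i'$, put
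\[
\bv^{(j)}:=\big(\bz(\bu^{(j+1)})-\bz(\bu^{(j)})\big)/t_j,\qquad\ba^{(j)}:=\bD^{(j)}\bv^{(j)}.
\]
Both $(\bI-\bH(\bu^{(j)}))\bd^{(j)}$ and $(\bI-\bH)\bd^{(j)}$ equal $\bv^{(j)}+O(\Lambda^2\omega R)$. By the first of these facts, \eqref{eq:dbound} and \eqref{eq:dir}, we get $\|\bv^{(j)}\|\le7\Lambda R$ and
\begin{equation}\label{eq:da}
\bd^{(j)}=\ba^{(j)}-\bF^{(i)}+O(\Lambda^2\omega R).
\end{equation}
Applying $\bI-\bH$ and using the second fact gives
\[
\bv^{(j)}-\ba^{(j)}+\bH\ba^{(j)}=(\bH-\bI)\bF^{(i)}+O(\Lambda^3\omega R).
\]
So Lemma \ref{lem:key} applies to the polygon through the points $\bz(\bu^{(j)})$, with $M=7\Lambda R$ and $\varepsilon=O(\Lambda^2\omega)$. We have
\[
\bF^{(i')}-\bF^{(i)}=\sum_{i\le j<i'}t_j\bd^{(j)}-\big(\bS(\bz(\bu^{(i')}))-\bS(\bz(\bu^{(i)}))\big).
\]
Inserting \eqref{eq:da}, the lemma, and $e^{-T}=1-T+O(\omega T)$, we find
\[
\|\bF^{(i')}-e^{-T}\bF^{(i)}\|=O\Big(TR\big(\Lambda(\bar t/T_0)^{c/\Lambda}+\Lambda^4\omega\big)\Big).
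\]
Here $\Lambda^4\omega=c_1\delta$. Since $\delta/\Lambda\le\frac14$, we have $\omega\ge(\delta/\Lambda)^{C_1}$ with $C_1$ depending only on $c_1$. Hence $(\bar t/T_0)^{c/\Lambda}\le(\delta/\Lambda)^{c(C-C_1)}$. For suitable $c_1$ and $C$, we conclude that
\begin{equation}\label{eq:window}
\|\bF^{(i')}-e^{-T}\bF^{(i)}\|\le\delta TR/16.
\end{equation}

Now suppose that \eqref{eq:track} holds at $i$ with $\delta/2$ in place of $\delta$, as it does for $i=0$. Then $R\le2e^{-\tau_i/2}R_0$, and \eqref{eq:window} gives
\[
\|\bF^{(i')}-e^{-\tau_{i'}}\bF^{(0)}\|\le\Big(e^{-T}+\frac T4\Big)\frac\delta2e^{-\tau_i/2}R_0\le\frac\delta2e^{-\tau_{i'}/2}R_0,
\]
because $T\le\frac12$. So the hypothesis passes from $i$ to $i'$. For every $j\ge i$ with $\tau_j-\tau_i\le T_0$, \eqref{eq:crude} bounds the left side of \eqref{eq:track} by
\[
(\delta/2+73\Lambda^2\omega)e^{-\tau_i/2}R_0\le\delta e^{-\tau_j/2}R_0.
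\]
This proves \eqref{eq:track} for all $j$. For $t_j\equiv\bar t$, the iterates form a Cauchy sequence by \eqref{eq:bilip}, so a zero exists. Uniqueness and the error bound also follow from \eqref{eq:bilip}.
\end{proof}

\begin{remark}
Sums over $k$ may be replaced by integrals in these proofs. Theorem \ref{th:main} therefore holds for superposition operators $\bS$ on $L^2(\Omega)$. This gives a mesh-independent damping parameter for the primal-dual active set strategy under (A1), without symmetry or M-matrix conditions. If each $S_k$ has at most $q$ breakpoints, one takes $\alpha=1/(21000q)$, and $C$ depends on $q$ only.
\end{remark}

\subsection{Convergence of a hybrid stepsize rule}

From here on, $\bS$ is soft thresholding. Let $\beta\in(0,1)$ and $\sigma\in(0,\frac12)$. The Armijo rule selects the largest $t\in\{1,\beta,\beta^2,\dots\}$ with
\begin{equation}\label{eq:armijo}
\Theta(\bu^{(j)}+t\bd^{(j)})\le(1-2\sigma t)\Theta(\bu^{(j)}).
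\end{equation}
When these stepsizes become too small, the hybrid method of \cite{HaRa15b} switches to the modified directions. Theorem \ref{th:main} allows us to keep the direction and drop the test instead. Fix $t_{\min}\in(0,1]$. Take the Armijo stepsize if it exists and is at least $t_{\min}$. Otherwise take
\begin{equation}\label{eq:forced}
t_j:=\frac{t_{\min}}{(j+1)\big(1+\max_{i\le j}\|\bF^{(i)}\|\big)}.
\end{equation}
This rule requires no knowledge of $\Lambda$ or $L$.

\begin{theorem}\label{th:hybrid}
Under (A1), the iteration \eqref{eq:dir}--\eqref{eq:step} with this rule converges to $\bu^*$ from every $\bu^{(0)}\in\ell_2$. For all large $j$, we have $t_j=1$ and
\[
\|\bu^{(j+1)}-\bu^*\|\le\tfrac32\Lambda L\|\bu^{(j)}-\bu^*\|^2.
\]
\end{theorem}

Unlike in \cite{HaRa15b}, $\bF$ need not be smooth at $\bu^*$.

\begin{proof}
Choose $\delta\le\frac12$ with $(1+\delta)(1-2\sigma t_{\min})^{1/2}<1$. For $i\le j$, a stepsize \eqref{eq:forced} satisfies $t_j(1+L\|\bF^{(i)}\|)\le(1+L)/(j+1)$. From some index on, Theorem \ref{th:main} thus applies to each run of consecutive steps of type \eqref{eq:forced}. During such a run, $\|\bF\|$ grows by a factor of at most $1+\delta$. If infinitely many Armijo steps are taken, the choice of $\delta$ gives $\bF^{(j)}\to\mathbf 0$. Otherwise the last run is infinite. Its residuals are bounded, so $\sum t_j=\infty$, and again $\bF^{(j)}\to\mathbf 0$. By \eqref{eq:bilip}, $\bu^{(j)}\to\bu^*$.

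The local part is the standard argument, cf.\ \cite{GrLo08}. Put $\bz^*:=\bz(\bu^*)$. Since $z_k^*\to0$ and $w_k\ge w_0$, the nonzero distances from $z_k^*$ to $\pm\gamma w_k$ have a positive lower bound. For $\bu$ near $\bu^*$ and $\bD$ admissible at $\bz(\bu)$, it follows that $\bS(\bz(\bu))-\bS(\bz^*)=\bD(\bz(\bu)-\bz^*)$. With $\bG=\bI-\bD+\bD\bH(\bu)$ and $\bG\bd=-\bF(\bu)$, we obtain
\[
\bG(\bu+\bd-\bu^*)=\bD\big(\bH(\bu)(\bu-\bu^*)-\Phi(\bu)+\Phi(\bu^*)\big).
\]
So $\|\bu+\bd-\bu^*\|\le\frac32\Lambda L\|\bu-\bu^*\|^2$. By \eqref{eq:bilip}, $t=1$ satisfies \eqref{eq:armijo} near $\bu^*$.
\end{proof}

\subsection{Convergence for compact operators}\label{sec:compact}

For an ill-posed problem in $\ell_2$, condition (A1) fails. The following theorem globalizes the method of \cite{GrLo08} in this setting. Its proof uses the nonsymmetric case of Theorem \ref{th:main}.

\begin{theorem}\label{th:compact}
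Let $g(\bu)=\frac12\|K\bu-\mathbf f\|^2$ with $K\colon\ell_2\to\ell_2$ linear, compact and injective. For every $\gamma>0$ and $\bu^{(0)}\in\ell_2$ there is $t'>0$ such that \eqref{eq:dir}--\eqref{eq:step} converges to the minimizer of \eqref{eq:min} whenever $t_j\le t'$ and $\sum t_j=\infty$. The error is bounded by a constant times $e^{-\tau_j/2}$.
\end{theorem}

\begin{proof}
Admissible operators $\bD$ have finite support, and the finite principal submatrices of $K^*K$ are positive definite. So \eqref{eq:dir} is uniquely solvable by Lemma \ref{lem:feas}.

Let $U$ be the set of all $\bu=\bx+\br$ such that $\bx$ is finitely supported, $\br$ is within distance $\gamma w_0/4$ of the segment $[\mathbf 0,\bF^{(0)}]$, and
\begin{equation}\label{eq:U}
\sum_kw_k|x_k|=\langle\br/\gamma-\nabla g(\bu),\bx\rangle.
\end{equation}
Equation \eqref{eq:U} holds whenever each $x_k$ is $0$ or $S_k(z_k(\bu))$. In particular, $\bu^{(0)}\in U$.

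We show that $U$ is bounded. Outside the finite set $J_0:=\{k:|F_k^{(0)}|>\gamma w_0/4\}$, we have $|r_k|\le\gamma w_0/2$. Hence \eqref{eq:U} gives
\[
\|K\bx\|^2+\frac{w_0}2\|\bx\|_{\ell_1}\le C'\Big(\|K\bx\|+\sum_{k\in J_0}|x_k|\Big)
\]
with $C'$ independent of $\bu\in U$. The range of $K^*$ is dense. For each $\eta>0$ there is thus $C_\eta$ with $|x_k|\le C_\eta\|K\bx\|+\eta\|\bx\|$ for $k\in J_0$. Taking $\eta$ small bounds first $\|K\bx\|$ and then $\|\bx\|_{\ell_1}$.

Since $K^*$ is compact, there is a finite set $J$ with
\begin{equation}\label{eq:J}
|u_k^{(0)}|+\gamma|(\nabla g(\bu))_k|<\gamma w_0\qquad\text{for all }k\notin J,\ \bu\in U.
\end{equation}
Write the part of $\bu^{(0)}$ outside $J$ as $s_0\be$, with a unit vector $\be$ vanishing on $J$. Identify $(\by,s)\in\mathbb R^J\times\mathbb R$ isometrically with $\by+s\be$. On this space, define
\[
\tilde\Phi(\by,s):=\big(\gamma(\nabla g(\by+s\be))_J,\ \mu s\big).
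\]
Let $\tilde\bS$ be soft thresholding on $J$ and zero in the last component. For large $\mu$, the constant derivative of $\tilde\Phi$ has a positive definite symmetric part. So Assumption \ref{ass} holds with $L=0$ and some $\Lambda$. At a point $\by+s\be$ where $|z_k|<\gamma w_k$ for all $k\notin J$, the residual $\tilde\bF$ and the Newton directions of this reduced problem agree with those of the original one. By \eqref{eq:J}, $\bu^{(0)}$ is such a point.

Let $t'$ be the bound \eqref{eq:tstar} for the reduced problem, with $\delta R_0\le\gamma w_0/4$. By \eqref{eq:track}, every reduced iterate $\bu=\by+s\be$ lies in $U$, with $\br=\tilde\bF(\bu)$. Also $|s|\le|s_0|$, since step $j$ multiplies $s$ by $1-t_j$. By \eqref{eq:J}, we again have $|z_k|<\gamma w_k$ for $k\notin J$. By induction the two iterations coincide, and Theorem \ref{th:main} gives the claim.
\end{proof}

\subsection{Convergence speed of the modified method}

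For comparison, we give a global rate for \texttt{modBSSN}. Consider \eqref{eq:min} in $\mathbb R^n$ and put $b_k^\pm:=\Phi_k(\bu)\pm\gamma w_k$, so that $F_k(\bu)$ is the median of $u_k$, $b_k^-$ and $b_k^+$. The modified index sets of \cite{HaRa15b} are
\begin{align*}
\overline{\mathcal I^+}&=\{k:u_k=b_k^+\}\cup\{k:b_k^-<u_k<0,\ b_k^+<0\},\\
\overline{\mathcal I^-}&=\{k:u_k=b_k^-\}\cup\{k:0<u_k<b_k^+,\ b_k^->0\}.
\end{align*}
With $\bh:=\bH(\bu)\bd$, the modified direction $\bd$ satisfies
\[
\min\{u_k+d_k,F_k+h_k\}=0\ \text{ on }\overline{\mathcal I^+},\qquad\max\{u_k+d_k,F_k+h_k\}=0\ \text{ on }\overline{\mathcal I^-},
\]
and the $k$th row of \eqref{eq:dir} for all other $k$. This system has a unique solution \cite[Lemmas 3 and 5]{HaRa15b}. The stepsizes are chosen by the Armijo rule.

\begin{theorem}\label{th:mod}
Under (A1), the iterates of \texttt{modBSSN} satisfy
\[
\Theta(\bu^{(j+1)})\le(1-2\sigma\beta\hat t\,)\,\Theta(\bu^{(j)}),\qquad\hat t:=\frac1{16\Lambda^2\big(1+(L+1/(\gamma w_0))R_0\big)}.
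\]
\end{theorem}

\begin{proof}
It suffices to verify \eqref{eq:armijo} for all $t\le\hat t$ at any $\bu$ with $\|\bF\|\le R_0$. On $\overline{\mathcal I^\pm}$ we have $|u_k|\le|F_k|$, so $\min\{|d_k|,|h_k|\}\le|F_k|$ for all $k$. With $M_k:=\max\{|d_k|,|h_k|\}$, inequality \eqref{eq:sector} gives $\sum M_k^2\le2\Lambda\sum|F_k|M_k$. Hence $\sum M_k^2\le4\Lambda^2\|\bF\|^2$, and in particular $tM_k\le\gamma w_0$.

Let $f_k$ be the median of $u_k+td_k$, $b_k^-+th_k$ and $b_k^++th_k$. We claim that
\[
|f_k|\le\max\{(1-t)|F_k|,\,tM_k\}.
\]
Drop the index and assume by symmetry that $F\le0$. Then $f\le F+tM\le tM$. For the lower bound, there are three cases.
\begin{itemize}
\item If $u<b^-$, then $F=b^-$ and $h=-F$. So $f\ge b^-+th=(1-t)F$.
\item If $u=b^-=F$, then $\max\{d,h\}=-F$, so $\max\{u+td,b^-+th\}=(1-t)F$. Also $b^++th\ge F+2\gamma w_0-tM\ge F+tM\ge(1-t)F$. So $f=(1-t)F$.
\item If $u>b^-$, then $F=\min\{u,b^+\}$ and $f\ge\min\{u+td,b^++th\}$. If $u<0$, then $d\ge-u$ and $u+td\ge(1-t)F$. If $b^+<0$, then $h\ge-F$ and $b^++th\ge(1-t)F$. If $u$ or $b^+$ is nonnegative, the corresponding term is at least $-tM$.
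\end{itemize}
This proves the claim, so $\sum f_k^2\le((1-t)^2+4\Lambda^2t^2)\|\bF\|^2$. The vector $(f_k)_k$ differs from $\bF(\bu+t\bd)$ by at most $Lt^2\|\bd\|^2/2$. Therefore
\[
\|\bF(\bu+t\bd)\|\le\big(1-t+\Lambda^2t^2(4+2LR_0)\big)\|\bF\|\le(1-\tfrac34t)\|\bF\|.
\]
Since $(1-\frac34t)^2\le1-t\le1-2\sigma t$, condition \eqref{eq:armijo} holds.
\end{proof}

\section{Examples}\label{sec:ex}

In this section $\gamma=1$ and $g$ is quadratic and strictly convex, so that $g(\bu)=\frac12\|K\bu-\mathbf f\|^2$ up to a constant, with an invertible matrix $K$.

\subsection{Attracting cycles}

\begin{theorem}\label{th:cycle}
There is an absolute constant $\Lambda_0$ with the following property. For all $\Lambda\ge\Lambda_0$ and $\Lambda^{-\Lambda/8}\le t\le\frac12$, there is a finite-dimensional quadratic problem \eqref{eq:min} whose Hessian has its spectrum in $[1/\Lambda,\Lambda]$ and on which \eqref{eq:dir}--\eqref{eq:step} with $t_j\equiv t$ has a nonconstant periodic orbit. The map $\bF$ is smooth near the points of this orbit. The orbit attracts an open set of starting vectors and persists under small perturbations of the problem.
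\end{theorem}

We first prescribe the orbit, one component at a time, and then recover the Hessian from an inequality between Gram matrices. This order of construction is familiar from performance estimation \cite{TaHeGl17}.

Let $\rho:=(\Lambda-1)/(\Lambda+1)$, so that $1-\rho^2\le4/\Lambda$. We may assume $\rho^2\ge0.8$. Choose $p=2^m$ with $1\le pt<2$. Then $m\ge1$, and $q:=(1-t)^p$ lies in $[1/16,1/e]$. All sequences below have period $3p$, and scalar products are taken over one period. Define
\[
(Pz)_j:=z_j+(z_{j+1}-z_j)/t.
\]
Thus $Pz=x$ means $z_{j+1}=(1-t)z_j+tx_j$, and $P$ is invertible on periodic sequences.

A \emph{signed sequence} is a pair $(z,s)$ with $s_j\in\{\pm1\}$ and $s_jz_j\ge0$ for all $j$. On the space $\Xi:=\{\xi\in\mathbb R^{3p}:\sum\xi_j=0\}$, it defines the quadratic form
\[
E_{z,s}(\xi):=\rho^2\langle s\,Pz,\xi\rangle^2-\langle Pz,\xi\rangle^2,
\]
where $s\,Pz$ is the entrywise product. Let $\mathcal E$ be the set of finite sums of such forms. It is a convex cone, since $z$ can be scaled.

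\begin{lemma}\label{lem:forms}
If $\Lambda$ is large enough and $\Lambda^{-\Lambda/8}\le t\le\frac12$, then $\mathcal E$ contains a positive definite form.
\end{lemma}

\begin{proof}
We combine three families of sequences, which form a feedback loop. The first turns a slow oscillation into a fast one. The second uses the fast oscillation to cross a kink in every step of one block, which feeds the slow motion with a gain of order $\Lambda$. The third closes the loop.

Split $\{0,\dots,3p-1\}$ into consecutive blocks $A$, $B$, $C$ of length $p$. Let $\xi_A$, $\xi_B$, $\xi_C$ be the sums of $\xi$ over the blocks, and put $Q:=\xi_A^2+\xi_B^2+\xi_C^2$. On $\Xi$ we have
\begin{equation}\label{eq:cross}
\xi_A\xi_B+\xi_B\xi_C+\xi_C\xi_A=-Q/2.
\end{equation}

\emph{First family.} We fold a triangle wave repeatedly. This doubling mechanism also underlies the exponential pivoting examples of Klee--Minty type, see \cite{Mu78}. For $1\le l\le m$, let
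\[
z_j^{[l]}:=t\big(\operatorname{dist}(j,2^l\mathbb Z)-2^{l-2}\big),\qquad X_l:=\langle Pz^{[l]},\xi\rangle.
\]
For $l\ge2$, the entries of $z^{[l]}$ lie in $t\mathbb Z$, and consecutive entries differ by $t$. With $s_j:=\sgn(z_j^{[l]}+z_{j+1}^{[l]})$, we therefore get a signed sequence with $s\,Pz^{[l]}=P|z^{[l]}|$. Since $|z^{[l]}|=2^{l-3}t-z^{[l-1]}$, its form is $\rho^2X_{l-1}^2-X_l^2$. Summing over $2\le l\le m$ with weights $\rho^{-2(l-1)}$ gives a form $E_1\in\mathcal E$ with
\begin{equation}\label{eq:E1}
E_1\ge X_1^2-\rho^{-2m}X_m^2.
\end{equation}
With $r_j:=(-1)^j$, we note that $z^{[1]}=-\frac t2r$ and $Pz^{[1]}=(1-\frac t2)r$.

\emph{Second family.} Put $\theta:=\Lambda/32$. Let $y_0=0$, and let $Py$ equal $\theta$ on $A$, $-q\theta$ on $B$ and $0$ on $C$. Then $y$ increases to $y_p=(1-q)\theta$, decreases to $y_{2p}=0$, and vanishes on $C$. So $y$ is periodic and nonnegative. Define
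\[
z^\pm:=y+\tfrac t2(1\pm r),\qquad s^\pm:=1\ \text{ on }A\cup B,\qquad s^\pm:=\pm r\ \text{ on }C.
\]
These are signed sequences, because $z^\pm\ge0$ and $z_j^\pm=0$ wherever $s_j^\pm=-1$. We compute
\[
Pz^\pm=Py+\tfrac t2\mp(1-\tfrac t2)r,\qquad\tfrac12\big(s^+Pz^++s^-Pz^-\big)=Py+\tfrac t2-\mathbf 1_C.
\]
By convexity of the square, the mean of their two forms is at least
\[
\rho^2\big(\theta(\xi_A-q\xi_B)-\xi_C\big)^2-\theta^2(\xi_A-q\xi_B)^2-X_1^2.
\]
Shifting the sequences by $p$ permutes the blocks cyclically and preserves $r$. Adding the three shifted versions and using \eqref{eq:cross}, we obtain $E_2\in\mathcal E$ with
\[
E_2\ge\big(\rho^2(1-q)\theta-(1-\rho^2)(1+q+q^2)\theta^2\big)Q-3X_1^2.
\]
The coefficient of $Q$ is at least $\theta/2-8\theta^2/\Lambda$. Hence
\begin{equation}\label{eq:E2}
E_2\ge\frac{\Lambda}{128}Q-3X_1^2.
\end{equation}

\emph{Third family.} Let $\Gamma_i:=\xi_0+\dots+\xi_{i-1}$. For $i\in A$, put $z_j:=1-(1-t)^{j-i}$ for $0\le j\le p$, so that $Pz=1$ on $A$. Continue with $Pz=-qz_p/(1-q)$ on $B$ and $Pz=z_0/(1-q)$ on $C$. Then $z_{2p}=0$ and $z_{3p}=z_0$, and $z$ is monotone on each block. Taking $s_j=1$ for $i\le j<2p$ and $s_j=-1$ otherwise gives a signed sequence.

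Since $-15\le z_0\le0\le z_p\le1$, the three values of $Pz$ have modulus at most $1$, $1$ and $24$. Consequently,
\[
|\langle Pz,\xi\rangle|\le25\sqrt Q,\qquad|\langle s\,Pz,\xi\rangle+2\Gamma_i|\le25\sqrt Q.
\]
For $i\in B$ or $i\in C$, shift the construction by $p$ or $2p$. This replaces $\Gamma_i$ by $\Gamma_i-\xi_A$ or $\Gamma_i+\xi_C$, so the second bound holds with $27$ in place of $25$. In all cases $\langle s\,Pz,\xi\rangle^2\ge2\Gamma_i^2-27^2Q$, and so
\begin{equation}\label{eq:gadget}
E_{z,s}\ge\Gamma_i^2-1400\,Q.
\end{equation}

Let $x:=Pz^{[m]}$ and $\pi_i:=|x_i-x_{i-1}|$ for $1\le i<3p$. The difference quotient of $z^{[m]}$ is $\pm1$ and changes sign six times per period. Hence $\pi_i\ge t$ and $\sum\pi_i\le3pt+12\le18$. The form $\Pi:=\sum\pi_i\Gamma_i^2$ is positive definite on $\Xi$. Summation by parts gives $X_m=-\sum(x_i-x_{i-1})\Gamma_i$, so $X_m^2\le18\,\Pi$. Summing \eqref{eq:gadget} with weights $\pi_i$ gives $E_3\in\mathcal E$ with
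\begin{equation}\label{eq:E3}
E_3\ge\Pi-25200\,Q.
\end{equation}

From \eqref{eq:E1}, \eqref{eq:E2} and \eqref{eq:E3}, we conclude that
\[
3E_1+E_2+55\rho^{-2m}E_3\ge\rho^{-2m}\Pi+\Big(\frac\Lambda{128}-55\cdot25200\,\rho^{-2m}\Big)Q.
\]
We have $m<1+\log_2(1/t)\le1+\Lambda\ln\Lambda/(8\ln2)$ and $1/(2\ln2)<3/4$. For large $\Lambda$, this gives $\rho^{-2m}\le e^{4m/(\Lambda-1)}\le\Lambda^{3/4}$. The coefficient of $Q$ is then positive once $\Lambda$ exceeds an absolute constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cycle}]
By Lemma \ref{lem:forms}, there are signed sequences $(z^k,s^k)$, $1\le k\le\nu$, whose forms have a positive definite sum. This remains true if each $z^k$ is replaced by $z^k+\eta s^k$ with small $\eta>0$. So we may assume $s_j^kz_j^k>0$ for all $j$ and $k$. Collect the $j$th entries of $z^k$, $Pz^k$ and $s^kPz^k$ in vectors $\bz_j,\bx_j,\by_j\in\mathbb R^\nu$. Then
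\[
\Big\|\sum_j\xi_j\bx_j\Big\|\le\rho\Big\|\sum_j\xi_j\by_j\Big\|\qquad\text{for all }\xi\in\Xi.
\]
The map $\sum\xi_j\by_j\mapsto\sum\xi_j\bx_j$ is thus well defined. Extend it by zero on the orthogonal complement of its domain. This gives a matrix $\bB$ with $\|\bB\|\le\rho$ such that $\bx_j-\bB\by_j$ does not depend on $j$.

To obtain symmetry, we double the dimension. Put $\mathbf Z_j:=(\bz_j,-\bz_j)$, $\mathbf X_j:=(\bx_j,-\bx_j)$, $\mathbf Y_j:=(\by_j,\by_j)$ and
\[
\bN:=\frac12\begin{pmatrix}\bB+\bB^\top&\bB-\bB^\top\\ \bB^\top-\bB&-\bB-\bB^\top\end{pmatrix}.
\]
The matrix $\bN$ is symmetric. It maps $(\by,\by)$ to $(\bB\by,-\bB\by)$ and $(\by,-\by)$ to $(\bB^\top\by,\bB^\top\by)$. Hence $\|\bN\|\le\rho$, and $\mathbf X_j-\bN\mathbf Y_j$ does not depend on $j$. Define
\[
\bH:=(\bI+\bN)^{-1}(\bI-\bN),\qquad\bh:=(\bI+\bN)^{-1}(\bN\mathbf Y_j-\mathbf X_j),\qquad\hat\bu_j:=\tfrac12(\mathbf Y_j+\mathbf X_j).
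\]
Then $\bH$ is symmetric with spectrum in $[1/\Lambda,\Lambda]$, and $\bH\hat\bu_j+\bh=\frac12(\mathbf Y_j-\mathbf X_j)$. Since $\mathbf Y_j=\sgn(\mathbf Z_j)\mathbf X_j$ entrywise, we have
\begin{equation}\label{eq:target}
(\bH\hat\bu_j+\bh)_k=0\ \text{ if }(\mathbf Z_j)_k>0,\qquad(\hat\bu_j)_k=0\ \text{ if }(\mathbf Z_j)_k<0.
\end{equation}
Let $(\bu^{(j)})_j$ be the periodic solution of $\bu^{(j+1)}=(1-t)\bu^{(j)}+t\hat\bu_j$. The operator $P$ maps both $(\bu^{(j)}-\bH\bu^{(j)}-\bh)_j$ and $(\mathbf Z_j)_j$ to $(\mathbf X_j)_j$. So these two sequences are equal.

Choose a common weight $w_k=w\ge\max_j\|\mathbf Z_j\|_\infty$, and set
\[
g(\bu):=\tfrac12\langle\bH\bu,\bu\rangle+\langle\bh-w\mathbf 1,\bu\rangle.
\]
Then $\bz(\bu^{(j)})=\mathbf Z_j+w\mathbf 1$. Its $k$th entry exceeds $w$ if $(\mathbf Z_j)_k>0$ and lies in $[0,w)$ otherwise. For $\bu$ near $\bu^{(j)}$, we thus have $F_k(\bu)=(\bH\bu+\bh)_k$ in the first case and $F_k(\bu)=u_k$ in the second. By \eqref{eq:target}, the Newton direction at $\bu$ is $\hat\bu_j-\bu$.

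Near $\bu^{(j)}$, a damped step is therefore the contraction $\bu\mapsto(1-t)\bu+t\hat\bu_j$, and $(\bu^{(j)})_j$ is an attracting periodic orbit. It is not constant, since otherwise all the forms $E_{z^k,s^k}$ would vanish. For fixed index sets, the Newton points $\hat\bu_j$ and the periodic solution depend continuously on the problem. The index sets are defined by strict inequalities, so the orbit persists under small perturbations.
\end{proof}

The residual on the orbit does not depend on $w$, so we may take $w\ge R_0$. Started at $\bu^{(0)}$, \texttt{modBSSN} then reduces $\Theta$ at least by the factor $1-\sigma\beta/(16\Lambda^2)$ in every step, by Theorem \ref{th:mod}.

\subsection{Failure of the Armijo rule}

Finally, we show that the convergence theorem for \texttt{BSSN} in \cite{HaRa15,HaRa15b} is false without a condition on the accumulation point. Some exception to the Armijo rule, such as \eqref{eq:forced}, is therefore necessary. Let $n=2$, $w_1=w_2=3$, $\beta=\frac12$, let $\sigma\in(0,\frac12)$ be arbitrary, and let
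\[
\nabla g(\bu)=\begin{pmatrix}101&10\\10&1\end{pmatrix}\bu-\begin{pmatrix}23\\4\end{pmatrix}.
\]
On the segment $\bu(\lambda):=(-\lambda,1+11\lambda)$, $0\le\lambda\le\frac32$, we have
\[
\bF(\bu(\lambda))=\big(\min\{-\lambda,\,9\lambda-10\},\ \lambda\big).
\]
For $\lambda>1$, the map $\bF$ is smooth at $\bu(\lambda)$, we have $\Theta=2\lambda^2$, and a step of size $t$ leads to $\bu((1-t)\lambda)$. For $\lambda=1-s\le1$, we have $\Theta\ge2+16s$.

Put $t_j:=4^{-j-1}$, $s_j:=1-\prod_{i\ge j}(1-t_i)$ and $\lambda_j:=1/(1-s_j)$. Then $0<s_j\le\frac43t_j\le\frac13$. From $\bu(\lambda_j)$, a trial step $t\in[2t_j,1]$ leads to $\bu(1-s)$ with $s=(t-s_j)/(1-s_j)\ge s_j/2$. It is rejected, because $2+8s_j>2(1-s_j)^{-2}$ for $0<s_j\le\frac13$. The step $t_j$ leads to $\bu(\lambda_{j+1})$ and multiplies $\Theta$ by $(1-t_j)^2$, so it is accepted. Started at $\bu(\lambda_0)$, \texttt{BSSN} therefore converges to $(-1,12)$, where $\bF=(-1,1)\neq\mathbf 0$.

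\section{Conclusion}

Damping alone globalizes the semismooth Newton method for \eqref{eq:min} and for strongly monotone problems of the form \eqref{eq:F}, with a stepsize and a rate that do not depend on the dimension. In the worst case, the logarithm of the required inverse stepsize has the exact order $\Lambda\log\Lambda$. The modified directions of \cite{HaRa15b} reduce the dependence on $\Lambda$ to a quadratic one, at the price of a complementarity problem in each step.

The constants $C$ and $\Lambda_0$ obtained here are large, so \eqref{eq:threshold} describes the worst case and is not a practical choice of stepsize. The cycles concern constant stepsizes and a scaled Hessian with spectrum on both sides of $1$. It remains open whether an adaptive line search along the unmodified directions can achieve a dimension-free rate that is polynomial in $\Lambda$.

\end{document}
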